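# EXACT PENALIZATION AND COPOSITIVE DUAL ATTAINABILITY VIA A SINGLE REFLECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schachinger and Bomze proved that a quadratic penalty for linear equations is exact for a quadratic function over a polytope, provided that every constrained minimizer is stationary over the whole polytope. They deduced that the copositive dual of a quadratic problem over a product of simplices has an optimal solution whenever the gradient is constant on the set of primal solutions. This note gives short, self-contained proofs of both results. The main step is to reflect a limit of penalized minimizers in one of these minimizers and to compare two values of a parabola. The argument also shows that this dual is attained if and only if all primal solutions have the same Lagrange multipliers for the simplex equations.

*Mathematics Subject Classification.* Primary: 90C20; Secondary: 90C26, 90C46.
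*Key words and phrases.* Copositive programming, exact penalty, dual attainability.

## 1. Introduction

A quadratic function that is bounded below on a nonempty polyhedron has a minimizer there, by the theorem of Frank and Wolfe [6]. The copositive dual of a quadratic problem need not inherit this property, even when the primal feasible set is compact and the duality gap is zero. For problems over a product of simplices, Schachinger and Bomze [7, Theorem 3.2] showed that the dual optimum is attained if the gradient of the objective is constant on the set of primal solutions. This covers every problem with a unique solution. The core of their work is an exact penalization theorem for possibly nonconvex quadratic functions over polytopes [7, Theorem 3.1].

Their proof of the penalization theorem uses a result of Luo and Tseng on the structure of solution sets of quadratic programs. It then shows by induction that negative penalized values spread over the feasible part of a cone, and finds a face of the polytope that meets this cone but avoids the solution set. We keep one observation from their induction: a parabola that starts at zero with nonnegative slope keeps decreasing once it is negative. We apply it only once, to a *minimizer* of the penalized function, on the line joining that minimizer to a limit of such minimizers. The structure theorem, the induction and the analysis of faces are then unnecessary. The limit is supplied by the classical convergence argument for penalty methods, see Fiacco and McCormick [5], which we include.

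The closest later result is that of Dickinson and Hildebrand [3], who characterize, for a copositive matrix $A$, the symmetric matrices $B$ such that $A+\delta B$ is copositive for some $\delta>0$. In barycentric coordinates, both theorems of [7] become questions of this type. Their characterization therefore offers another route to our results, but it contains the difficulty, and we do not use it. Dolgopolik [4] observes that a common multiplier is necessary for global exactness of the proximal Lagrangian. Cifuentes, Dey and Xu [2] use squared constraints to construct nearly optimal copositive dual solutions, and Bomze and Yıldırım [1] study dual attainability for what they call simplicial quadratic problems. The full texts of [1] and [3] were not available to us. Our comparison of proofs is therefore with [7], and we claim no priority for the attainability criterion below.

Section 2 introduces the problem and its dual. Section 3 proves the two theorems of [7], the second under a weaker hypothesis, and then shows that this hypothesis is also necessary. The proofs use only compactness and first-order optimality conditions.

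## 2. Quadratic problems over products of simplices

Partition $\{1,\dots,M\}$ into nonempty blocks $J_1,\dots,J_m$, and let $H$ be the $m\times M$ matrix whose $i$-th row is the indicator vector of $J_i$. Write $e\in\mathbb R^m$ for the all-ones vector, $E=ee^\top$, and $o$ for a zero vector. Inequalities between vectors are meant coordinatewise. For a symmetric $M\times M$ matrix $Q$, the *multi-standard quadratic problem* is

$$
q^*=\max\{z^\top Qz: z\in\Lambda\},\qquad \Lambda=\{z\in\mathbb R^M_+: Hz=e\}. \tag{1}
$$

Let $\Lambda^*$ be its set of solutions, which is nonempty by compactness. A symmetric matrix $A$ is *copositive* if $z^\top Az\ge0$ for all $z\ge o$. The dual problem studied in [7] is

$$
\inf\{e^\top Xe: X=X^\top,\ H^\top XH-Q \text{ is copositive}\}. \tag{2}
$$

By homogeneity, copositivity can be tested on the simplex

$$
S=\{z\in\mathbb R^M_+: e^\top Hz=m\}\supseteq\Lambda .
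$$

The orthogonal projector $Y=I_m-\frac1mE$ satisfies $Ye=o$, and $YHz=Hz-e$ for $z\in S$. Hence

$$
z^\top H^\top YHz=\|Hz-e\|^2\quad\text{for all } z\in S. \tag{3}
$$

As in [7], adding a multiple of $Y$ to $X$ thus penalizes the equations $Hz=e$ without changing the objective of (2).

For $z\in\Lambda^*$, define $v(z)\in\mathbb R^m$ by

$$
v_i(z)=\max_{j\in J_i}\,(Qz)_j,\qquad 1\le i\le m. \tag{4}
$$

Up to a factor $2$, this is the vector of Lagrange multipliers of the equations $Hz=e$ at $z$.

**Proposition 2.1.** *For problems (1) and (2):*

*(a) every feasible $X$ in (2) satisfies $e^\top Xe\ge q^*$;*

*(b) every $z\in\Lambda^*$ satisfies $H^\top v(z)\ge Qz$ and $e^\top v(z)=q^*$.*

*Proof.* Let $z\in\Lambda^*$.

(a) Since $Hz=e$, we have $0\le z^\top(H^\top XH-Q)z=e^\top Xe-q^*$.

(b) The inequality is immediate from (4). First-order optimality gives $(y-z)^\top Qz\le0$ for all $y\in\Lambda$. Therefore $q^*=z^\top Qz=\max_{y\in\Lambda}y^\top Qz=e^\top v(z)$. □

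## 3. Exact penalization by reflection, and attainability of the dual

We begin with the penalization theorem. In [7] the map $r$ is a coordinate projection. Allowing any affine map costs nothing and saves a change of variables later.

**Theorem 3.1.** *Let $P\subset\mathbb R^n$ be a convex polytope, $f:\mathbb R^n\to\mathbb R$ a quadratic function, and $r:\mathbb R^n\to\mathbb R^k$ an affine map. Suppose that $P_0=\{\zeta\in P:r(\zeta)=o\}$ is nonempty, and that $P_0^*=\operatorname{argmin}\{f(\zeta):\zeta\in P_0\}$ satisfies the ascent condition*

$$
(\zeta-\zeta^*)^\top\nabla f(\zeta^*)\ge0\quad\text{for all }\zeta\in P,\ \zeta^*\in P_0^*. \tag{5}
$$

*Put $f_\mu=f+\mu\|r\|^2$. Then, for all sufficiently large $\mu$,*

$$
\operatorname{argmin}\{f_\mu(\zeta):\zeta\in P\}=P_0^*.
$$

*Proof.* Subtract a constant from $f$ so that $f=0$ on $P_0^*$.

*Step 1: take a limit.* For $\nu=1,2,\dots$ let $\zeta_\nu$ minimize $f_\nu$ over $P$. Comparison with a point of $P_0^*$ gives

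$$
f(\zeta_\nu)+\nu\|r(\zeta_\nu)\|^2\le0 .
$$

So $f(\zeta_\nu)\le0$, and $r(\zeta_\nu)\to o$ because $f$ is bounded on $P$. Pass to a subsequence converging to some $\zeta^*\in P$. Then $r(\zeta^*)=o$ and $f(\zeta^*)\le0$, so $\zeta^*\in P_0^*$.

*Step 2: reflect.* We have $2\zeta_\nu-\zeta^*\in P$ for all large $\nu$ in the subsequence. Indeed, $P$ is defined by finitely many affine inequalities $\ell\ge0$. For each of them,

$$
\ell(2\zeta_\nu-\zeta^*)=2\ell(\zeta_\nu)-\ell(\zeta^*)
$$

is nonnegative if $\ell(\zeta^*)=0$, and has the positive limit $\ell(\zeta^*)$ otherwise. Fix one such $\nu$.

*Step 3: compare.* Since $f(\zeta^*)=0$ and $r(\zeta^*)=o$, there is $b\in\mathbb R$ such that for all $t$,

$$
f_\nu\big(\zeta^*+t(\zeta_\nu-\zeta^*)\big)=at+bt^2,\qquad a=(\zeta_\nu-\zeta^*)^\top\nabla f(\zeta^*).
$$

Here $a\ge0$ by (5). The point with $t=1$ minimizes $f_\nu$ over $P$, and the point with $t=2$ lies in $P$. Hence

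$$
a+b\ \le\ 2a+4b\ \le\ 4(a+b).
$$

It follows that $\min_Pf_\nu=a+b\ge0$. For every $\mu>\nu$ we obtain $f_\mu\ge(\mu-\nu)\|r\|^2>0$ on $P\setminus P_0$. On $P_0$, the function $f_\mu=f$ is nonnegative and vanishes exactly on $P_0^*$. □

**Remark 3.1.** The proof needs only that $P$ is compact and that Step 2 holds. It therefore also covers finite unions of polytopes, by passing to a subsequence that lies in one of them. It likewise covers compact sets that coincide with a polytope near each point of $P_0^*$. For convex $P$, condition (5) is necessary for the conclusion, because $\nabla f_\mu=\nabla f$ on $P_0$.

We turn to dual attainability. If $Qz$ is constant on $\Lambda^*$, then so is $v(z)$, by (4). The next theorem therefore contains [7, Theorem 3.2]. The form of the dual solution is the one used there.

**Theorem 3.2.** *Suppose that $v(z)$ takes the same value $\bar v$ for all $z\in\Lambda^*$. This holds in particular if $Qz$ is constant on $\Lambda^*$, for instance if (1) has a unique solution. Then the infimum in (2) is attained and equals $q^*$. Specifically,*

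$$
X=\operatorname{Diag}(\bar v)+\mu Y
$$

*is optimal for all sufficiently large $\mu$.*

*Proof.* Put $B=H^\top\operatorname{Diag}(\bar v)H-Q$. We apply Theorem 3.1 with

$$
P=S,\qquad f(z)=z^\top Bz,\qquad r(z)=Hz-e .
$$

On $P_0=\Lambda$ we have $f(z)=q^*-z^\top Qz$ by Proposition 2.1(b). So $P_0^*=\Lambda^*$, and $f$ vanishes there. For $z^*\in\Lambda^*$, the same proposition gives $Bz^*=H^\top\bar v-Qz^*\ge o$. Thus

$$
(z-z^*)^\top\nabla f(z^*)=2z^\top Bz^*\ge0\quad\text{for all }z\in S,
$$

which is (5). For large $\mu$, Theorem 3.1 and (3) now yield

$$
z^\top(H^\top XH-Q)z=f_\mu(z)\ge0\quad\text{for all }z\in S .
$$

Hence $X$ is feasible in (2). Its value is $e^\top Xe=e^\top\bar v=q^*$, so it is optimal by Proposition 2.1(a). □

This completes the proof of both results of [7]. We now show that the hypothesis of Theorem 3.2 cannot be weakened. The absence of a duality gap is known [7], but a direct proof is short.

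**Theorem 3.3.** *For every symmetric $Q$, the infimum in (2) equals $q^*$. It is attained if and only if $v(z)$ is constant on $\Lambda^*$. In that case every optimal $X$ satisfies $Xe=v(z)$ for all $z\in\Lambda^*$.*

*Proof.* Take $P=S$, $f(z)=q^*-z^\top Qz$ and $r(z)=Hz-e$, and let $z_\nu$ minimize $f_\nu$ over $S$. Step 1 of the proof of Theorem 3.1 does not use (5), so a subsequence of $(z_\nu)$ converges to a point of $\Lambda^*$. Put

$$
c_\nu=q^*-f_\nu(z_\nu),\qquad X_\nu=\nu Y+\frac{c_\nu}{m^2}E .
$$

By (3), for all $z\in S$,

$$
z^\top(H^\top X_\nu H-Q)z=f_\nu(z)-f_\nu(z_\nu)\ge0 .
$$

So $X_\nu$ is feasible in (2), with value $c_\nu\le z_\nu^\top Qz_\nu$. This upper bound tends to $q^*$ along the subsequence. Together with Proposition 2.1(a), this proves the first assertion.

Sufficiency of the criterion is Theorem 3.2. Conversely, let $X$ be optimal, put $A=H^\top XH-Q$, and let $z\in\Lambda^*$. Then $z^\top Az=e^\top Xe-q^*=0$, so $z$ minimizes the quadratic form of $A$ over $\mathbb R^M_+$. First-order optimality gives

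$$
o\le Az=H^\top Xe-Qz ,
$$

that is, $Xe\ge v(z)$. Both vectors have coordinate sum $q^*$, so they are equal. □

Two examples illustrate the criterion. The instance of non-attainment in [7, Proposition 2.1(d)] has $J_1=\{1,2\}$, $J_2=\{3\}$ and

$$
Q=\begin{bmatrix}-2&0&1\\0&2&-1\\1&-1&0\end{bmatrix}.
$$

Every feasible point $z=[t,1-t,1]^\top$, $0\le t\le1$, has value zero and is therefore optimal. Since $v(z)=[1-2t,\,2t-1]^\top$ varies with $t$, Theorem 3.3 confirms that (2) has no solution.

On the other hand, let $J_1=\{1,2\}$, $J_2=\{3,4\}$ and $Q=I_4$. The solutions of (1) are the four vertices of $\Lambda$, and $Qz$ is different at each of them. Yet $v(z)=e$ at all four, so (2) is attained although the gradient condition of [7] fails.
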